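# A criterion for summability of weak greedy expansions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper studies what can be recovered from a weak greedy expansion that diverges. Temlyakov [T2] found all weakness sequences for which the Weak Greedy Algorithm converges for every dictionary and every element. The algorithm produces a series, so one can ask of it what is asked of a divergent Fourier series: *which methods of summation sum it to $f$?* We answer this for all weakness sequences and all nonnegative regular matrix methods, both in norm and weakly.

Let $H$ be a real Hilbert space. A dictionary $\mathcal D$ is a set of unit vectors with dense linear span. We write $\|h\|_{\mathcal D}:=\sup_{g\in\mathcal D}|\langle h,g\rangle|$ and denote by $A_1(\mathcal D)$ the closed convex hull of $\pm\mathcal D$. Fix a weakness sequence $\tau=\{t_k\}_{k\ge1}\subset[0,1]$ and put $S(n):=\sum_{k\le n}t_k^2$.

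**Weak Greedy Algorithm, WGA($\tau$)** (see [T1]). *Start from $f_0:=f$. At step $m$ choose $\varphi_m\in\mathcal D$ with*
$$|\langle f_{m-1},\varphi_m\rangle|\ge t_m\|f_{m-1}\|_{\mathcal D},\tag{1.1}$$
*and set $f_m:=f_{m-1}-\langle f_{m-1},\varphi_m\rangle\varphi_m$. The approximants are $G_m:=f-f_m$.*

A *realization* is any choice of $H$, $\mathcal D$, $f$ and $\{\varphi_m\}$ obeying these rules. Let $\mathcal V$ be the class of those $\tau$ for which some integers $0=q_0<q_1<\dots$ make both $\sum_s2^s/(q_s-q_{s-1})$ and $\sum_s2^{-s}S(q_s)$ finite.

**Theorem A** ([T2]). *We have $G_m\to f$ in every realization of WGA($\tau$) if and only if $\tau\notin\mathcal V$.*

Novikov recently showed that a sufficient condition from [LT] is also necessary.

**Theorem B** ([N]). *We have $\tau\in\mathcal V$ if and only if $\sum_s\big(2^{-s}\sum_{2^s\le k<2^{s+1}}t_k^2\big)^{1/2}<\infty$.*

The result closest to our question is due to Borodin and Kopecká.

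**Theorem C** ([BK]). *Zero is a weak partial limit of $\{f_m\}$ in every realization of WGA($\tau$) if and only if $\tau\notin\ell_2$.*

For $\tau\notin\ell_2$, Theorem C and the Banach–Saks theorem give averages of the $G_m$ that tend to $f$, but these averages depend on the realization. Cesàro means of a different algorithm, thresholding with respect to a basis, are studied in [BBDK]. We know of no earlier work on summing the WGA by a method fixed in advance.

By a *method* we mean a matrix $A=(a_{nk})_{n\ge1,k\ge0}$ with $a_{nk}\ge0$, $\sum_ka_{nk}=1$, and $\lim_na_{nk}=0$ for each $k$. Denote
$$\sigma_n:=\sum_ka_{nk}G_k,\qquad \mu_n(E):=\sum_{k\in E}a_{nk}.$$
We say that $A$ *sums WGA($\tau$) in norm* (*weakly*) if $\sigma_n\to f$ in norm (weakly) in every realization. Let $\mathcal Y(\tau)$ be the set of sequences $y=\{y_k\}_{k\ge0}$, $y_k\ge1$, of finite energy:
$$\mathcal E(y):=\sum_{k\ge1}\Big((y_k-y_{k-1})^2+\frac{t_k^2}{y_k^2}\Big)<\infty .$$

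**Theorem 1.1.** *Let $\tau$ be a weakness sequence and $A$ a method. Then $A$ sums WGA($\tau$) in norm if and only if*
$$\lim_{n\to\infty}\ \sup_{Y\ge1}\ \mu_n\{k:Y\le y_k\le2Y\}=0\quad\text{for all }y\in\mathcal Y(\tau).\tag{1.2}$$
*It sums WGA($\tau$) weakly if and only if*
$$\lim_{n\to\infty}\sum_k\frac{a_{nk}}{y_k}=0\quad\text{for all }y\in\mathcal Y(\tau).\tag{1.3}$$

For ordinary convergence the supremum in (1.2) equals one. Comparison with Theorem A therefore gives
$$\mathcal Y(\tau)\neq\emptyset\iff\tau\in\mathcal V.\tag{1.4}$$
Thus the criterion of [T2] asks whether a sequence of finite energy exists, while summability depends on how such sequences can move.

The criterion becomes explicit for the classical methods. For $p_k\ge0$ with $\sum p_k=\infty$, put $P(x):=\sum_{1\le k\le x}p_k$. The Riesz method $(R,p)$ is given, for $P(n)>0$, by $\sigma_n=P(n)^{-1}\sum_{k=1}^np_kG_k$.

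**Theorem 1.2.** (a) *Suppose that $\limsup_n\sup_j\mu_n([j,2j])>0$, as is the case for the Cesàro methods of all positive orders and for the Abel method. Then $A$ sums WGA($\tau$) in norm if and only if $\tau\notin\mathcal V$.*

(b) *We have $G_m\to f$ weakly in every realization if and only if $\tau\notin\mathcal V$.*

(c) *Let $p_k=\omega_kt_k^2$, where $\omega_k\ge0$ is nonincreasing for large $k$ and $\sum p_k=\infty$. Then $(R,p)$ sums WGA($\tau$) in norm if and only if $\tau\notin\mathcal V$ or*
$$\lim_{n\to\infty}P(S(n))/P(n)=1.\tag{1.5}$$

Logarithmic means, $p_k=1/k$, thus sum the algorithm in norm for $t_k=\log^{-2}(k+2)$, although this sequence is in $\mathcal V$. For $t_k=k^{-\alpha}$, $0<\alpha<1/2$, they fail, and the weights $p_k=1/(k\log(k+1))$ succeed.

Let $\tau\notin\ell_2$. Put $m_0:=0$, and let $m_i$ be the least integer with
$$T_i:=S(m_i)-S(m_{i-1})\ge m_{i-1}+1 .$$
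Define $p_k^\tau:=t_k^2/T_i$ for $m_{i-1}<k\le m_i$, and $\nu(m):=\max\{i:m_i\le m\}$.

**Theorem 1.3.** (a) *A method that sums WGA($\tau$) in norm exists if and only if $\tau\notin\ell_2$. In that case $(R,p^\tau)$ is such a method.*

(b) *Every method fails to sum WGA($\tau$) in norm for some nonincreasing $\tau\notin\ell_2$.*

The last theorem gives the rate. Its second part shows that, when $S$ grows at most like a power less than one, no other use of the selected elements gives a better worst-case order. This includes the back-projection of [MZ], that is, orthogonal projection onto their span.

**Theorem 1.4.** *Let $\tau\notin\ell_2$.*

(a) *In every realization with $f\in A_1(\mathcal D)$, the means of $(R,p^\tau)$ satisfy*
$$\|f-\sigma_m\|\le6\,\nu(m)^{-1/2},\qquad m\ge m_1.$$

(b) *If $S(n)=O(n^\gamma)$ for some $\gamma<1$, then there is a realization with $f\in A_1(\mathcal D)$ such that, for some $c(\tau)>0$,*
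$$\operatorname{dist}\big(f,\operatorname{span}\{\varphi_1,\dots,\varphi_m\}\big)\ge c(\tau)\,\nu(m)^{-1/2},\qquad m\ge m_1.$$

For $t_k=k^{-\alpha}$, $0<\alpha<1/2$, the optimal order is $(\log\log m)^{-1/2}$. For $t_k=k^{-1/2}$ it is $(\log^*m)^{-1/2}$, where $\log^*$ is the iterated logarithm. The known bound $(1+S(m))^{-t_m/(4+2t_m)}$ for the WGA with nonincreasing $\tau$ (see [T1], [ST]) does not tend to zero in these cases. Projecting after *every* step gives the error bound $(1+S(m))^{-1/2}$, see [T1].

Sections 2 and 3 contain the two halves of Theorem 1.1. Theorems 1.2 and 1.3 are proved in Section 4, and Theorem 1.4 in Section 5. Estimating inner products through the partial sums of the absolute values of the coefficients goes back to Jones [J]. Spreading a residual over more coordinates by many small steps is the idea of the Equalizer from [LT] and [T2]. Our constructions must also be able to stall, to concentrate the residual again, and to keep it in an affine hyperplane.

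## 2. Proof of summability

Denote $c_k:=|\langle f_{k-1},\varphi_k\rangle|$, so that $\sum c_k^2\le\|f\|^2$. Since $\|f_k\|_{\mathcal D}\le\|f_{k-1}\|_{\mathcal D}+c_k$, condition (1.1) gives
$$t_k\|f_k\|_{\mathcal D}\le2c_k.\tag{2.1}$$

Let $W(y):=\sum_k(y_k-y_{k-1})^2$. If $W(y)<\infty$, then $y_k=o(\sqrt k)$, and if also $y\ge1$, then $y_k\asymp y_{k-1}$. Both $W(\max(y,z))$ and $W(\min(y,z))$ are at most $W(y)+W(z)$.

For $g\in\operatorname{span}\mathcal D$, let $\ell(g)$ be the infimum of $\sum|\alpha_i|$ over finite representations $g=\sum\alpha_ig_i$ with $g_i\in\mathcal D$.

**Lemma 2.1.** *Suppose that $r:=\lim\|f_k\|>\rho>0$ in some realization. Then the sequence*
$$y_k:=1+\inf\{\ell(g):\ g\in\operatorname{span}\mathcal D,\ \|f_k-g\|\le\rho\}$$
*belongs to $\mathcal Y(\tau)$.*

*Proof.* Translating $g$ by $\pm c_k\varphi_k$ shows that $|y_k-y_{k-1}|\le c_k$. If $\|f_k-g\|\le\rho$, then
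$$\ell(g)\|f_k\|_{\mathcal D}\ge\langle f_k,g\rangle\ge\|f_k\|^2-\rho\|f_k\|\ge r(r-\rho).$$
Together with (2.1), this gives $t_k/y_k\le2c_k/(r(r-\rho))$. $\square$

**Lemma 2.2.** *Let $j_n\le l_n$ be integers, $j_n\to\infty$, and $1\le Y_n=o(\sqrt{j_n})$. There is a sequence $\beta\ge1$ with $W(\beta)<\infty$ that equals $Y_n$ on $[j_n,l_n]$ for infinitely many $n$.*

*Proof.* Suppose $\beta$ is defined up to an index $l$. Extend it linearly to the value $Y_n$ at $j_n$, and keep it constant up to $l_n$. This adds $(Y_n-\beta_l)^2/(j_n-l)$ to $W$. At the $i$th repetition, take $n$ so large that this amount is less than $2^{-i}$. $\square$

We now prove sufficiency in Theorem 1.1. Normalize $\|f\|=1$ and put $u_n:=f-\sigma_n=\sum_ka_{nk}f_k$. Then $\limsup\|u_n\|\le r:=\lim\|f_k\|$.

*Weak summability.* Suppose $u_n$ does not tend weakly to zero. Then there are $g\in\mathcal D$ and $\delta>0$ with $|\langle u_n,g\rangle|\ge2\delta$ for infinitely many $n$. For these $n$ the set $E:=\{k:|\langle f_k,g\rangle|\ge\delta\}$ has $\mu_n(E)\ge\delta$.

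Apply Lemma 2.1 with $\rho^2:=r^2-\delta^2/2$. For large $k\in E$ we have $\|f_k-\langle f_k,g\rangle g\|\le\rho$, and hence $y_k\le2$. So (1.3) fails.

*Summability in norm.* Suppose $\|u_n\|\ge\delta>0$ for infinitely many $n$, and consider only these $n$. We have
$$\delta^2\le2\sum_ja_{nj}\sum_{k\ge j}a_{nk}\langle f_j,f_k\rangle_+ .$$
The inner sums are at most one, and $a_{nj}\to0$ for each $j$. Hence, for large $n$, there are $j_n\to\infty$ at which the inner sum exceeds $2\eta$, where $\eta:=\delta^2/6$. Consequently there are finite sets $E_n\subset[j_n,\infty)$ with
$$\mu_n(E_n)>\eta,\qquad \langle f_{j_n},f_k\rangle\ge\eta\quad(k\in E_n).$$

Fix $h\in\operatorname{span}\mathcal D$ with $\|f-h\|\le\eta/2$, and put $g_n:=h-G_{j_n}$. Then $\|g_n\|\le2$, and for $k\in E_n$ we have $\langle f_k,g_n\rangle\ge\eta/2$. Therefore
$$\|f_k-\tfrac\eta8g_n\|^2\le\|f_k\|^2-\eta^2/16 .$$
Apply Lemma 2.1 with $\rho^2:=r^2-\eta^2/32$. For large $n$ and all $k\in E_n$ we obtain
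$$y_k\le Y_n:=1+\ell(h)+\sum_{i\le j_n}c_i=o(\sqrt{j_n}).$$

Take $\beta$ from Lemma 2.2 with $l_n:=\max E_n$. The sequence $\max(y,\beta)$ belongs to $\mathcal Y(\tau)$ and is constant on $E_n$ for infinitely many $n$. So (1.2) fails. $\square$

## 3. Construction of a counterexample

We show that every sequence of finite energy is followed by some realization.

**Proposition 3.1.** *For each $y\in\mathcal Y(\tau)$ there are a realization of WGA($\tau$) with $f\in\operatorname{span}\mathcal D$, an element $e_1\in\mathcal D$, and constants $c,C>0$ such that for all $j,k$*
$$\langle f_j,f_k\rangle\ge c\min\Big(\frac{y_j}{y_k},\frac{y_k}{y_j}\Big),\qquad \frac c{y_k}\le\langle f_k,e_1\rangle\le\|f_k\|_{\mathcal D}\le\frac C{y_k}.$$

Necessity in Theorem 1.1 follows at once, because in this realization
$$\|f-\sigma_n\|^2\ge\frac c2\,\mu_n\{k:Y\le y_k\le2Y\}^2,\qquad \langle f-\sigma_n,e_1\rangle\ge c\sum_k\frac{a_{nk}}{y_k}.$$

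We group the steps in pairs and put $t_i^*:=\max(t_{2i-1},t_{2i},2^{-i})$. Given $\epsilon_0>0$, we call $i\ge1$ *special* if $t_i^*>\epsilon_0$, and *ordinary* otherwise. First we regularize $y$.

**Lemma 3.2.** *Let $y\in\mathcal Y(\tau)$, $\epsilon_0>0$ and $x_*\ge1$. There are numbers $x_i\ge x_*$, $i\ge0$, such that $x_i\asymp y_{2i}^2$, $|x_i-x_{i-1}|\le2$,*
$$\sum_{i\ge1}\frac{(x_i-x_{i-1})^2+(t_i^*)^2}{x_{i-1}}<\infty,\tag{3.1}$$
*and $x_{i-1}=x_i\in\mathbb N$ for every special $i$.*

*Proof.* Put $z_i:=y_{2i}$ and $\Delta_i:=|z_i-z_{i-1}|$. The series $\sum\Delta_i^2$ and $\sum(t_i^*/z_i)^2$ converge. Call $i$ exceptional if it is special or if $\Delta_i>1/z_i$. Then $\sum z_i^{-2}$, taken over exceptional $i$, converges. So does $\sum|\log(z_i/z_{i-1})|$ over these $i$, since its terms are $O(\Delta_i/z_i)=O(\Delta_i^2+z_i^{-2})$.

Let $\xi_i$ be the product of $(z_l/z_{l-1})^2$ over nonexceptional $l\le i$. Then $\xi_i\asymp z_i^2$. For exceptional $i$ we have $\xi_i=\xi_{i-1}$. For the other $i$ we have $|\xi_i-\xi_{i-1}|\le C_1z_i\Delta_i\le C_1$.

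The sequence $\xi_i':=x_*+\xi_i/C_1$ has increments at most one in absolute value and satisfies (3.1). Put $x_i:=\lceil\xi_i'\rceil$ if $i$ or $i+1$ is special, and $x_i:=\xi_i'$ otherwise. Rounding preserves (3.1), because $\sum z_i^{-2}$ over special $i$ converges. $\square$

*Proof of Proposition 3.1.* Let $e_1,e_2,\dots,w_1,w_2,\dots$ be an orthonormal basis of $H$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to coordinates in this basis. For $x\ge1$ and $n=\lfloor x\rfloor$ put
$$\Gamma(x):=e_1+\dots+e_n+(x-n)e_{n+1},\qquad v(x):=\Gamma(x)/\|\Gamma(x)\|.$$
Since $3x/4\le\|\Gamma(x)\|^2\le x$, we have
$$\|v(x)\|_\infty\le\frac2{\sqrt x},\qquad\|v(x)\|_1\le2\sqrt x,\qquad\langle v(x),v(x')\rangle\ge\frac12\sqrt{\frac x{x'}}\quad(x\le x').\tag{3.2}$$
For integers $x\le x'$ the last inner product equals $\sqrt{x/x'}$.

Differentiation between consecutive integers gives $\|dv/dx\|_1\le Cx^{-1/2}$. For $v=v(x)$ and $v'=v(x')$ we have $v-\langle v,v'\rangle v'=v-v'+\frac12\|v-v'\|^2v'$. Hence there is an absolute constant $K\ge5$ such that
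$$\|v-\langle v,v'\rangle v'\|_1\le(K-1)\frac{|x-x'|}{\sqrt x}\qquad\text{if }|x-x'|\le2.\tag{3.3}$$
Apply Lemma 3.2 with $\epsilon_0:=1/(2K+2)$ and $x_*:=4K^4$. We start from $f:=v(x_0)$ and perform the $i$th pair of steps as follows.

**Detour.** Write $x=x_{i-1}$, $v=v(x_{i-1})$, $v'=v(x_i)$. Put
$$s_i:=\begin{cases}x^{-1/2}\max\big(|x_i-x_{i-1}|,\ t_i^*/\epsilon_0\big),&i\text{ ordinary},\\ Kx^{-1/2},&i\text{ special},\end{cases}$$
and $h_i:=\sqrt{1-s_i^2}\,v+s_iw_i$. The first step uses
$$g_i:=s_iv-\sqrt{1-s_i^2}\,w_i .$$
It takes $v$ to a positive multiple of $h_i$, with coefficient $s_i$. The second step uses the unit vector $g_i'$ in the direction of
$$h_i-\langle h_i,v'\rangle v'=s_iw_i+\sqrt{1-s_i^2}\,\big(v-\langle v,v'\rangle v'\big).$$
It takes $h_i$ to a positive multiple of $v'$. By (3.3), its coefficient lies between $s_i$ and $Ks_i\le1/2$.

Let $\mathcal D$ consist of the basis and all the $g_i,g_i'$. For ordinary $i$ we have $s_i\le2x^{-1/2}$, so (3.2) and (3.3) give $\|g_i\|_1,\|g_i'\|_1\le K$. For special $i$ we have $\|g_i\|_1\le K+1$ and $g_i'=w_i$. Therefore
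$$\|h\|_{\mathcal D}\le(K+1)\|h\|_\infty\qquad\text{for all }h\in H.\tag{3.4}$$

We check (1.1). It is homogeneous, so it suffices to check it for the unit vectors $v$ and $h_i$. For ordinary $i$, (3.4) gives
$$t_i^*\max(\|v\|_{\mathcal D},\|h_i\|_{\mathcal D})\le t_i^*(2K+2)x^{-1/2}\le s_i,$$
as required.

Let $i$ be special. Then $x$ is an integer and $\|v\|_\infty=x^{-1/2}$. Thus $|\langle v,g\rangle|\le s_i$ for all basis vectors $g$ and all elements $g$ of ordinary pairs. For special $l$, the number $x_{l-1}$ is also an integer, and
$$0\le\langle v,g_l\rangle\le\frac K{\sqrt{x_{l-1}}}\sqrt{\frac{x_{l-1}}x}=s_i .$$
Hence $\|v\|_{\mathcal D}=s_i$. The only elements of $\mathcal D$ involving $w_i$ are $w_i$ itself and $g_i\perp h_i$, so also $\|h_i\|_{\mathcal D}=s_i$. Both steps therefore satisfy (1.1) even with weakness parameter one.

By (3.1), $\sum s_i^2<\infty$, so $\lim\|f_k\|>0$. Every $f_k$ has nonnegative coordinates, and these dominate the coordinates of $c\,v(x_{\lfloor k/2\rfloor})$. Also $\|f_k\|_\infty\le Cx_{\lfloor k/2\rfloor}^{-1/2}$. Since $x_{\lfloor k/2\rfloor}\asymp y_k^2$, the proposition follows from (3.2) and (3.4). $\square$

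## 4. Special methods of summation

If $\tau\notin\mathcal V$, then every method sums WGA($\tau$) in norm, by Theorem A and regularity. So we may concentrate on $\tau\in\mathcal V$. In this case (1.4) provides some $y\in\mathcal Y(\tau)$, and for any $k<n$
$$S(n)\le S(k)+\max_{i\le n}y_i^2\,\sum_{i>k}t_i^2/y_i^2 .$$
It follows that $S(n)=o(n)$.

**Lemma 4.1.** *Let $\tau\in\mathcal V$ and $\delta>0$. Suppose that along an infinite set of $n$ there are integers $j_n\le l_n$ with*
$$j_n\to\infty,\qquad S(2l_n)=o(j_n),\qquad\mu_n([j_n,l_n])\ge\delta .$$
*Then $A$ does not sum WGA($\tau$) in norm.*

*Proof.* Take $y\in\mathcal Y(\tau)$. Put $I_n:=[\lfloor j_n/2\rfloor,2l_n]$ and $Y_n:=(j_n(1+S(2l_n)))^{1/4}=o(\sqrt{j_n})$. The quantities
$$S(2l_n)/Y_n^2,\qquad j_n^{-1}\max_{k\le j_n}y_k^2,\qquad l_n^{-1}\max_{k\le2l_n}y_k^2$$
tend to zero. Pass to a subsequence along which they are summable and the $I_n$ are disjoint. By Lemma 2.2, along a further subsequence there is $\beta\ge1$ with $W(\beta)<\infty$ and $\beta=Y_n$ on $I_n$.

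For this last subsequence, let $\theta$ vanish on each $[j_n,l_n]$, equal one at the endpoints of the $I_n$ and outside them, and be linear in between. Summability of the second and third quantities gives $W(\theta y)<\infty$. Summability of the first then gives $\max(\theta y,\beta)\in\mathcal Y(\tau)$. This sequence is constant on $[j_n,l_n]$, so (1.2) fails. $\square$

*Proof of Theorem 1.2(a).* Choose $j_n$ with $\mu_n([j_n,2j_n])\ge\delta$ along a subsequence. Regularity forces $j_n\to\infty$. Since $S(4j_n)=o(j_n)$, Lemma 4.1 applies. $\square$

*Proof of Theorem 1.2(b).* By (1.3), it suffices to find, for $\tau\in\mathcal V$, an element of $\mathcal Y(\tau)$ that equals one infinitely often. Take $y\in\mathcal Y(\tau)$ and put
$$b_k:=|y_k-y_{k-1}|+t_k/y_k,\qquad B_k:=y_0+\sum_{i\le k}b_i .$$
Then $\{b_k\}\in\ell_2$, $y_k\le B_k$ and $t_k\le b_kB_k$. Denote
$$I_s:=(2^s,2^{s+1}],\qquad\lambda_s:=2^{-s}B_{2^{s+1}}^2+\sum_{k\in I_s}b_k^2 .$$
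Hardy's inequality gives $\sum\lambda_s<\infty$, so $\liminf s\lambda_s=0$. Moreover, $y_k^2\le2^s\lambda_s$ on $I_s$ and $\sum_{k\in I_s}t_k^2\le2^s\lambda_s^2$.

Let $s$ be large. The weak type inequality for the discrete Hardy–Littlewood maximal function gives $k_s\in I_s$, at distance at least $2^s/4$ from the first and last integers of $I_s$, such that
$$\sum_{k\in I_s,\ |k-k_s|\le d}t_k^2\le C\lambda_s^2(d+1),\qquad d=0,1,\dots\tag{4.1}$$
Put $z_k:=(1+4\lambda_s|k-k_s|)^{1/2}$. At the first and last integers of $I_s$ we have $z_k\ge y_k$.

Replace $y$ by $\min(y,z)$ on $I_s$. By direct differencing for the increments of $z$, and by (4.1) with summation by parts for $\sum t_k^2/z_k^2$, the energy increases by at most
$$C\sum_{d=0}^{2^s}\frac{\lambda_s^2}{1+4\lambda_sd}\le Cs\lambda_s .$$
Do this for an infinite set of $s$ along which $\sum s\lambda_s<\infty$. The new sequence has finite energy and equals one at each selected $k_s$. $\square$

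*Proof of Theorem 1.2(c).* Let $\tau\in\mathcal V$. After changing finitely many weights, we may assume that $\omega_k$ is nonincreasing for all $k$.

Each of the two conditions being compared implies $P(2x)/P(x)\to1$. For summability this follows from part (a), and for (1.5) it follows from $S(n)=o(n)$. Thus in both directions we may use that, for every fixed $\lambda\ge1$,
$$\max_{1\le j\le n}\big(P(\lambda j)-P(j-1)\big)=o(P(n)).\tag{4.2}$$

Suppose that $P(S(n))\le(1-\delta)P(n)$ for infinitely many $n$. By (4.2), there are integers $\lambda_n\to\infty$ such that $j_n:=\lambda_n(\lfloor S(n)\rfloor+1)$ satisfies $P(j_n)=P(S(n))+o(P(n))$. With $l_n:=\lfloor n/2\rfloor$ we get $\mu_n([j_n,l_n])\ge\delta-o(1)$ along those $n$. Lemma 4.1 excludes summability.

Conversely, assume (1.5), and take $y\in\mathcal Y(\tau)$. Suppose that $E:=\{1\le k\le n:Y\le y_k\le2Y\}$ is nonempty, and let $j:=\min E$. Then
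$$\sum_{k\in E}t_k^2\le4Y^2\mathcal E(y)\le4y_j^2\mathcal E(y)\le Cj,$$
where $C$ depends only on $y$ and $\tau$. Let $J$ be the first index in $[j,n]$ with $\sum_{k=j}^Jt_k^2\ge Cj$. If there is none, put $J:=n$. In either case $S(J)\le(C+1)j$. Since $\omega_k$ is nonincreasing,
$$\sum_{k\in E}p_k\le P(J)-P(j-1)\le\big[P(J)-P(S(J))\big]+\big[P((C+1)j)-P(j-1)\big].$$
By (1.5) and (4.2), both brackets are $o(P(n))$ uniformly in $j\le J\le n$. This is (1.2). $\square$

*Proof of Theorem 1.3.* (a) If $\tau\in\ell_2$, then $y\equiv1$ violates both (1.2) and (1.3) for every method.

Let $\tau\notin\ell_2$. We have $m_{i-1}+1\le T_i<m_{i-1}+2$, so $T_i$ increases. For the weights $p^\tau$ we have $P(m_i)=i$. If $m_i\le n<m_{i+1}$, then $S(n)>m_{i-1}$, so $P(S(n))\ge i-1$, while $P(n)\le i+1$. Thus (1.5) holds, and Theorem 1.2(c) applies.

(b) Choose rows $n_i\to\infty$ and integers $i^2\le j_i\le l_i$ with $\mu_{n_i}([j_i,l_i])\ge1/2$. Put $q_0:=0$, choose integers $q_i\ge\max(2l_i,2q_{i-1})$, and define $t_k:=q_i^{-1/2}$ for $q_{i-1}<k\le q_i$. This sequence is nonincreasing and is not in $\ell_2$. It is in $\mathcal V$ by Theorem B, since $t_k\le k^{-1/2}$. Finally, $S(2l_i)\le i=o(j_i)$, and Lemma 4.1 applies. $\square$

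## 5. The rate of summation

*Proof of Theorem 1.4(a).* Put
$$u_i:=T_i^{-1}\sum_{m_{i-1}<k\le m_i}t_k^2f_k,\qquad\epsilon_i^2:=\sum_{m_{i-1}<k\le m_i}c_k^2 .$$
Then $\|u_i\|\le1$ and $\sum\epsilon_i^2\le1$. By (2.1) and the Cauchy–Schwarz inequality,
$$\|u_i\|_{\mathcal D}\le2\epsilon_iT_i^{-1/2}\le2\epsilon_i(m_{i-1}+1)^{-1/2}.$$
On the other hand, $u_l\in(1+\sqrt{m_l})A_1(\mathcal D)$. Since $m_l-m_{l-1}\ge T_l$, we have $m_l+1\ge2(m_{l-1}+1)$. Hence
$$\sum_{l<i}|\langle u_l,u_i\rangle|\le2\sqrt2\,\epsilon_i\sum_{l<i}\Big(\frac{m_l+1}{m_{i-1}+1}\Big)^{1/2}\le10\epsilon_i .$$

For $\nu=\nu(m)$ this gives $\|u_1+\dots+u_\nu\|^2\le\nu+20\sqrt\nu\le21\nu$. The incomplete last block contributes a vector of norm at most one, and $P(m)\ge\nu$. So $\|f-\sigma_m\|\le(\sqrt{21\nu}+1)/\nu\le6\nu^{-1/2}$. $\square$

For the lower bound we need a procedure that moves the residual without leaving a given affine hyperplane.

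**Half-turn in $L$ steps.** Let $L\ge8$, $\phi:=\pi/L$, $q:=\cos^L\phi$, and $\eta_L:=(1-q)/(1+q)$. Then $0<\eta_L\le5/L$. Suppose that $F\ne F'$ satisfy
$$\|F\|^2-\|F'\|^2=\eta_L\|F-F'\|^2,\tag{5.1}$$
and let $w$ be a unit vector orthogonal to both. Put $\psi:=(F-F')/\|F-F'\|$. By (5.1), $d:=\langle F,\psi\rangle=\|F-F'\|/(1+q)$. The vectors
$$F-d\psi+d\,(\cos\phi)^j\big(\cos(j\phi)\,\psi+\sin(j\phi)\,w\big),\qquad j=0,\dots,L,$$
lead from $F$ to $F'$ and stay within distance $2d$ of $F$. The $j$th of them is obtained from the preceding one by removing its component along $-\sin(j\phi)\psi+\cos(j\phi)w$. The coefficient has absolute value $d(\cos\phi)^{j-1}\sin\phi\asymp\|F-F'\|/L$.

*Proof of Theorem 1.4(b).* We interleave two processes in orthogonal spaces. The first keeps the distance large, and the second fills the remaining steps.

**The schedule.** We may assume $\gamma>0$. Fix $\kappa$ and $\epsilon>0$ with $\gamma(1+\epsilon)<\kappa<1$. For a large $n_1$, define
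$$n_{i+1}:=\max\{n:S(n)\le n_i^\kappa\},\qquad N_i:=\lfloor2^{-i-4}n_i\rfloor,\qquad L_i:=2^{i+2}.$$
If $n_1$ is large enough, then $n_{i+1}\ge n_i^{1+\epsilon}\ge8n_i$, the $N_i$ increase, and $N_1$ is as large as we wish.

Fix an integer $b$ with $\kappa(1+\epsilon)^{b-1}\ge2$. If $m_l\le n_i$, then
$$S(m_{l+1})\le2m_l+2\le n_i^2\le n_{i+b-1}^\kappa,$$
so $m_{l+1}\le n_{i+b}$. By induction,
$$m_l\le n_{1+bl},\qquad l\ge0.\tag{5.2}$$

Fewer than $n_{i+1}/8$ indices $k\le n_{i+1}$ satisfy $t_k^2>8S(n_{i+1})/n_{i+1}$. Also $L_iN_{i+1}\le n_{i+1}/8$. We can therefore choose sets of integers $J_i\subset(n_i,n_{i+1}/2]$ with
$$|J_i|=L_iN_{i+1},\qquad t_k^2\le8n_i^\kappa/n_{i+1}\quad(k\in J_i).\tag{5.3}$$
Put $J:=\bigcup_iJ_i$.

**The first process.** Let $H'$ have an orthonormal basis consisting of disjoint sets $\mathcal B_i$, $|\mathcal B_i|=N_i$, and countably many auxiliary vectors. Put $v_i:=N_i^{-1/2}\sum_{e\in\mathcal B_i}e$. The process starts from $v_1$. Its $i$th stage uses the indices in $J_i$ and takes a positive multiple $F_0=\rho_0v_i$ to a positive multiple of $v_{i+1}$.

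Write $N=N_{i+1}$ and $\mathcal B_{i+1}=\{e_1,\dots,e_N\}$, and put
$$Q_l:=(1-l/N)v_i+N^{-1/2}(e_1+\dots+e_l),\qquad0\le l\le N .$$
Then $3/4\le\|Q_l\|^2\le1$. We choose $F_l=\rho_lQ_l$ so that the pair $F_{l-1},F_l$ satisfies (5.1) with $L=L_i$. To see that this is possible, consider the function
$$x\mapsto\|Q_{l-1}\|^2-x^2\|Q_l\|^2-\eta_{L_i}\|Q_{l-1}-xQ_l\|^2 .$$
It is positive at $x=\langle Q_{l-1},Q_l\rangle/\|Q_l\|^2$ and negative at $x=\|Q_{l-1}\|/\|Q_l\|$. Both points are $1+O(1/N)$. So a suitable $\rho_l$ exists, with $\rho_l/\rho_{l-1}=1+O(1/N)$.

The identity
$$F_l-F_{l-1}=\frac{\rho_l}{\sqrt N}\,e_l+\Big(\frac{\rho_l}{\rho_{l-1}}-1\Big)F_{l-1}-\frac{\rho_l}N\,v_i\tag{5.4}$$
and the bounds $\|Q_{l-1}\|_1,\|v_i\|_1\le2\sqrt N$ show that
$$\|F_l-F_{l-1}\|\asymp\|F_l-F_{l-1}\|_1\asymp\rho_lN^{-1/2}.$$
By (5.1), the passage from $F_{l-1}$ to $F_l$ multiplies the squared norm by $1-O(1/(L_iN))$. Since $\sum1/L_i<\infty$, we have $\rho_l\asymp1$ uniformly over all stages.

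Perform each passage by a Half-turn in $L_i$ steps, with a new auxiliary vector as $w$. Let $\mathcal D'$ consist of the basis and the unit vectors used in these steps. Their $\ell_1$-norms are uniformly bounded. Denote the residuals by $f_k'$, with $f_k'=f_{k-1}'$ for $k\notin J$. Throughout stage $i$,
$$\|f_k'\|_{\mathcal D'}\le C\|f_k'\|_\infty\le CN_i^{-1/2},$$
and the coefficients have absolute value at least $c/(L_i\sqrt{N_{i+1}})$.

Define a linear functional $\Lambda$ on finite combinations of basis vectors. It vanishes on the auxiliary vectors and equals $N_1^{-1/2}$ on $\mathcal B_1$. Its remaining values are determined successively by the requirement $\Lambda(F_l)=1$. By (5.4) and $\Lambda(v_i)=1/\rho_0$, we have $|\Lambda(e)|\le CN_{i+1}^{-1/2}$ on $\mathcal B_{i+1}$. Consequently the vector
$$U_I:=\sum_{i\le I+1}\ \sum_{e\in\mathcal B_i}\Lambda(e)\,e$$
satisfies $\|U_I\|^2\le CI$ and is orthogonal to all elements selected in stages $1,\dots,I$.

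**The second process.** Let $y_k:=\sqrt{N_1}$ for $k\le n_1$, and $y_k:=\sqrt{N_i}$ for $n_i\le k\le n_{i+1}/2$. Interpolate linearly on the remaining intervals. The energy on $(n_i,n_{i+1}]$ is at most
$$\frac{2N_{i+1}}{n_{i+1}}+\frac{S(n_{i+1})}{N_i}\le C\big(2^{-i}+2^in_i^{\kappa-1}\big),$$
which is summable. Also $y_k=y_{k-1}$ for $k\in J$.

Delete the indices in $J$ from both $\tau$ and $y$, apply Proposition 3.1, and reinsert the deleted indices as pauses. This gives a space $H''$, a dictionary $\mathcal D''$, and residuals $f_k''\in\operatorname{span}\mathcal D''$ with $\|f_k''\|_{\mathcal D''}\asymp1/y_k$. The steps $k\notin J$ satisfy (1.1) with respect to $\mathcal D''$.

**The combined process.** Stage $i$ of the first process is complete by time $n_{i+1}/2$. Hence $\|f_k'\|_{\mathcal D'}\le C/y_k$ for all $k$. Choose $\lambda>0$ such that $\lambda\|f_k'\|_{\mathcal D'}\le\|f_k''\|_{\mathcal D''}$ for all $k$. In $H'\oplus H''$ put
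$$f_k:=\lambda f_k'+f_k'',\qquad\mathcal D:=\mathcal D'\cup\mathcal D''.$$
Then $\|f_k\|_{\mathcal D}=\|f_k''\|_{\mathcal D''}$, so (1.1) holds for $k\notin J$. For $k\in J_i$, the bounds above and (5.3) give
$$c_k^2\ge\frac{c\,2^{-i}}{n_{i+1}},\qquad t_k^2\|f_{k-1}\|_{\mathcal D}^2\le\frac{C\,2^in_i^{\kappa-1}}{n_{i+1}} .$$
Since $4^in_i^{\kappa-1}\to0$, there is $i_0$ such that (1.1) holds for all $k>k_0:=n_{i_0}$.

It remains to replace the first $k_0$ steps. Adjoin new orthonormal vectors $z_1,\dots,z_{k_0}$, orthogonal to $H'\oplus H''$, to the space and to the dictionary. Put
$$f:=f_{k_0}+\|f_{k_0}\|\sum_{j\le k_0}z_j .$$
Removing the $z_j$ one at a time satisfies (1.1) with weakness parameter one. After that we continue as constructed. This is a realization of WGA($\tau$), and $f$ is a finite linear combination of dictionary elements.

Given $m\ge m_1$, take $I:=\max(i_0,\,b(\nu(m)+1))$. By (5.2), $m<n_{I+1}$. Therefore $U_I$ is orthogonal to $\varphi_1,\dots,\varphi_m$, while $\langle f,U_I\rangle=\lambda$. It follows that
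$$\operatorname{dist}\big(f,\operatorname{span}\{\varphi_1,\dots,\varphi_m\}\big)\ge\frac{\lambda}{\|U_I\|}\ge c\,\nu(m)^{-1/2}.$$
Multiplying $f$ by a positive constant puts it in $A_1(\mathcal D)$ and finishes the proof. $\square$
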